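\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Communication-Free Frequency Control of Lossless Power Networks in Noise: Zero Load Entropy Is Necessary and Sufficient for Mean-Square Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which unknown net loads can be rejected completely when measurements contain white noise. The network has lossless nonlinear flows, strictly passive primary control, and a possibly delayed actuator at every bus. The loads and their first two derivatives obey a known bound. For stationary loads, the time-averaged squared frequency deviation can be driven to zero if and only if the loads have zero Kolmogorov--Sinai entropy. Necessity covers centralized controllers that know the model. Sufficiency is achieved by a single controller, with growing memory, that uses no communication, no network model and no exosystem. Each bus needs either its frequency and its actuator model, or its frequency, its line flow and bounds on its parameters. For stationary loads of any entropy, the error of this controller is at most a constant times the sixth root of the best centralized error.
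\end{abstract}

\section{Introduction}
Wind farms, rooftop generation and flexible demand are changing the signals that frequency control has to cope with. The net load at a bus now moves on many time scales, and no operator has a reliable model of it. A controller may attenuate such a load and accept a residual frequency deviation, or it may try to reject the load and leave none. Designs of the second kind rest on the internal model principle~\cite{FW}. They begin by postulating an exosystem that generates the load, most often a finite sum of sinusoids. They do not say where the possibility of rejection ends. Nor do they say whether a control authority that sees only its own bus can reject as much as a central operator. We answer both questions for noisy measurements.

\textbf{Literature review.} Trip, B\"urger and De Persis~\cite{TBD} combine passivity with internal models of known frequencies. Later designs attenuate the part of the load outside a known exosystem~\cite{Wang}, or adapt to loads spanned by given features~\cite{Cui}. Kim, Zhu and Lian~\cite{KZL}, whose work is our starting point, allow unknown frequencies. Their adaptive design needs the number of sinusoids, a bound on their frequencies and exact measurements. It uses linear flows and omits the turbine, governor and demand response dynamics. They arrive at the sinusoidal model by approximating the spectra of wind and demand. Section~\ref{sec:ex} shows that rejection does not survive the limit of such approximations.

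In output regulation, adaptive internal models handle finitely many unknown frequencies~\cite{SIM,HH}. Li and Weiss~\cite{LW} treat known linear plants with noise and a harmonic exosystem of unknown dimension, and obtain a limiting error that is linear in the noise covariances. Infinitely many harmonics of a known period are studied in~\cite{APM}. For general nonlinear plants, smooth regulators of finite dimension cannot achieve robust asymptotic regulation~\cite{BAM}. We know of no earlier necessary and sufficient condition on an unknown load for its rejection in noise.

Several ideas are borrowed. Regret bounds are turned into control guarantees for matched uncertainty in~\cite{BTS}, and regret is linked to passivity in~\cite{CP}. Exponential weights, their bandit version and the treatment of delay by interleaving come from~\cite{CBL,Auer,WO}. Our converse uses the information identity of~\cite{KZZ}. The role of zero entropy in separating a signal from noise goes back to Furstenberg~\cite{Fur}; see also~\cite{LPP}. Those two works concern estimation, without a plant or feedback.

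\textbf{Contribution statement.} We consider lossless networks with an actuator at every bus, strictly passive primary control, and loads with a known bound on their values and first two derivatives. Rejection means that the time average of the squared frequency deviations tends to zero. Three cases are studied.
(1) If each bus knows its own actuator, a controller driven by the noisy local frequency alone rejects every load of zero entropy, from every initial state.
(2) If the actuator parameters and delays are unknown, the same holds in expectation, given parameter bounds and a noisy measurement of the local line flow.
(3) Stationary loads of positive entropy cannot be rejected, even by a centralized controller that knows the model and measures all frequencies, flows and actuator states in noise.
Thus communication and knowledge of the network or the exosystem do not enlarge the set of stationary loads that can be rejected. All three results are quantitative.

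The convergence in~\cite{KZL} is pointwise in time, and ours is not. Remark~\ref{rem:point} shows that pointwise convergence is impossible in the present generality. Our controllers use growing memory, and we claim no convergence rate.

\textbf{Notations.} The norm $\|\cdot\|$ of a signal is the $L^2$ norm on its interval of definition. We write $\KL$ for relative entropy, $H$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural. The bus index is dropped when only one bus is discussed.

\section{System Model}

\subsection{Power network model}
The buses $i=1,\dots,N$ are the nodes of an undirected graph. Bus $i$ has neighbors $\NN_i$, angle $\theta_i$ and frequency deviation $w_i$. With $t_{ij}=t_{ji}>0$, the power leaving bus $i$ is
\[
P_{\NN_i}=\sum_{j\in\NN_i}t_{ij}\sin(\theta_i-\theta_j).
\]
The swing equations are
\begin{equation}\label{swing}
\dot\theta_i=w_i,\qquad m_i\dot w_i=-D_iw_i-P_{\NN_i}-d_i+P_i ,
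\end{equation}
where $m_i>0$, $d_i$ is the net load and $P_i$ is the controlled injection. The initial state is arbitrary and deterministic.

\subsection{Load model}
For an interval $\mathcal I$, let $\cS(\mathcal I)$ be the set of functions $f$ on $\mathcal I$ with Lipschitz derivative and $|f|,|\dot f|,|\ddot f|\le\bar P$ almost everywhere. This set is convex, and it is compact in $L^2$ when $\mathcal I$ is bounded.

\begin{assumption}\label{as:load}
Each $d_i$ belongs to $\cS[0,\infty)$, and $\bar P$ is known. The loads are deterministic, or random and independent of all noises and controller randomization.
\end{assumption}

A random load $d=(d_1,\dots,d_N)$ is \emph{stationary} if its law is invariant under the shift by one time unit. Take a finite Borel partition of $\cS[0,1]$, and let $X_k$ be the cell that contains $d_i(k+\cdot)|_{[0,1]}$. The Kolmogorov--Sinai entropy $H_{\rm KS}(d_i)$ is the supremum, over such partitions, of $\lim_n H(X_0,\dots,X_{n-1})/n$.

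A \emph{load class} is a nonempty set $\cC\subset\cS[0,\infty)^N$ that is closed under the unit shift and under locally uniform limits. Let $n(\epsilon,T)$ be the least number of members of $\cC$ that approximate all members within $\epsilon$, uniformly on $[0,T]$. The topological entropy is
\[
H_{\rm top}(\cC)=\sup_{\epsilon>0}\limsup_{T\to\infty}\tfrac1T\log n(\epsilon,T).
\]

\subsection{Dynamic model of the generator and load buses}
We use the actuators of~\cite{KZL} and add a delay $h_i\ge0$:
\begin{equation}\label{act}
a_i(\tfrac{d}{dt})P_i(t)=u_i(t-h_i)-g_iw_i(t).
\end{equation}
At a generator bus, $P_i$ is the mechanical power, $u_i$ is the reference power, $g_i\ge0$ is the droop gain, and
\[
a_i(s)=(1+T_{G_i}s)(1+T_{CH_i}s)/K_{m_i}
\]
with positive parameters. At a load bus, $-P_i$ is the controllable load, $u_i$ is the price, $g_i=0$, and $a_i(s)=s-c_i$ with $c_i<0$. The constant term in the demand response of~\cite{KZL} is absorbed into $d_i$. The droop loop is part of the plant. The bounded input on $[-h_i,0)$ is part of the initial state.

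\begin{assumption}\label{as:pass}
There is $\delta_i>0$ with $D_i+g_i\,\mathrm{Re}\,[1/a_i(\mathrm i\omega)]\ge\delta_i$ for all real $\omega$.
\end{assumption}

This is the usual passivity condition on primary control~\cite{Kasis}. It holds at a load bus if $D_i>0$. It holds at a generator bus if $K_{m_i}g_i<8D_i$, since the real part of a product of two unit-gain lags is at least $-1/8$. The controller of~\cite{KZL} cancels the droop term, which corresponds to $g_i=0$.

\subsection{Outputs and inputs}
Every sensor adds white noise of intensity $\sigma^2>0$. The frequency and flow sensors at bus $i$ give
\[
dz_i=w_i\,dt+\sigma\,dB_i,\qquad dz_i'=P_{\NN_i}dt+\sigma\,dB_i',
\]
where the Brownian motions of all sensors are independent. The input of bus $i$ is $u_i$.

\section{Problem statement}
The regulation error is
\[
J=\limsup_{T\to\infty}\E J_T,\qquad J_T=\frac1T\int_0^T\sum_iw_i^2\,dt .
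\]
A controller \emph{rejects} the load if $J=0$.

\subsection{Case 1: Known actuators}
Control authority $i$ knows $\bar P$, $a_i$ and $h_i$, and it measures $z_i$. It knows nothing else about the bus, the network or the loads.

\subsection{Case 2: Unknown actuators}
Control authority $i$ measures $z_i$ and $z_i'$. It knows $\bar P$ and a valid $\delta_i$. It also knows numbers $\bar a,\bar h$ such that the vector $\alpha_i$, formed by the three coefficients of $a_i$ and the delay, lies in $[0,\bar a]^3\times[0,\bar h]$.

\subsection{Case 3: Centralized control}
One operator knows all parameters, the initial state and the law of the loads. It measures all $w_i$, all $P_{\NN_i}$ and all actuator states in noise. A controller is \emph{admissible} if its commands are measurable causal functions of these measurements and of an independent random seed, are bounded by some constant, and give a unique strong solution. Let $J_*$ be the infimum of $J$ over admissible controllers.

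\section{Controller synthesis for known actuators}

\subsection{Local internal models}
Our internal model is a list of possible load segments. A \emph{code} $c=(L,\cF,\pi)$ consists of an integer $L\ge1$, a finite list $\cF$ of codewords in $\cS[0,L+1]$, and a positive probability vector $\pi$ on $\cF$. The cost of a segment $\varphi$ is
\begin{align}
\Gamma_c(\varphi)&=-\log\sum_{f}\pi(f)e^{-\|\varphi-f\|^2}\nonumber\\
&=\min_q\Big\{\KL(q\|\pi)+\sum_fq(f)\|\varphi-f\|^2\Big\}.\label{gibbs}
\end{align}
The minimum is over probability vectors, and the equality is the Gibbs variational formula. Thus $\Gamma_c\ge0$ is a description length plus a squared error.

For a scalar load $d$, let $d^{(b)}=d(bL+\cdot)|_{[0,L+1]}$. Its \emph{complexity} is
\[
\kappa(d)=\inf_c\limsup_{n\to\infty}\frac1{nL}\sum_{b<n}\Gamma_c(d^{(b)}).
\]
For a stationary load, put $\bar\kappa(d)=\inf_c\E\Gamma_c(d^{(0)})/L$. Birkhoff's theorem gives $\E\kappa(d)\le\bar\kappa(d)$, and the zero codeword gives $\bar\kappa(d)\le\bar P^2$. Lemma~\ref{lem:ent} shows that $\bar\kappa(d)=0$ exactly when $H_{\rm KS}(d)=0$.

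For each $L$, fix a countable dense subset of $\cS[0,L+1]$. Call a code \emph{rational} if its codewords lie in this subset and $\pi$ is rational. The cost of any code is a uniform limit of costs of rational codes, so the infimum in $\kappa$ may be taken over these. An \emph{expert} is a pair $(c,\eta)$ of a rational code and a rational $\eta>0$. We number the experts $e=1,2,\dots$.

\subsection{Controller design}
Fix a smooth $\psi\ge0$ supported in $[0,2]$, with $\psi(t)+\psi(t+1)=1$ on $[0,1]$. Put $\psi_k(t)=\psi(t-k)$. The bus plans its injection as
\begin{equation}\label{plan}
r(t)=\sum_{k\ge0}\psi_k(t)r_k(t),\qquad r_k\in\cS[k,k+2].
\end{equation}
Then $r$, $\dot r$ and $\ddot r$ are bounded by a fixed multiple of $\bar P$. At time $k+2$ the bus can evaluate, for any candidate $f$, the loss
\begin{equation}\label{loss}
\ell_k(f)=\int_k^{k+2}\psi_kf\,dz .
\end{equation}
Up to noise, this is the work that $f$ would do against the observed frequency deviation. It is linear in $f$ and requires no model.

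Let $\tau=\lceil h\rceil+2$. Write $j\prec k$ if $0\le j<k$ and $j\equiv k \pmod\tau$. Such losses $\ell_j$ are available by time $k-h$. Block $b$ of an expert $e=(c,\eta)$ consists of the steps $bL\le k<(b+1)L$. In this block the expert proposes
\begin{align}
r_k^e&=\sum_fp_k(f)\,f(\cdot-bL),\label{expert}\\
p_k(f)&\propto\pi(f)\exp\Big(-\eta\sum_{j\prec k,\ j\ge bL}\ell_j\big(f(\cdot-bL)\big)\Big).\nonumber
\end{align}
Algorithm~\ref{alg1} mixes the proposals and inverts the actuator.

\begin{algorithm}[t]\caption{Local controller for Case 1}\label{alg1}
\begin{algorithmic}[1]
\STATE Expert $e$ proposes $0$ in its blocks that start before time $e$, and follows~\eqref{expert} in the others.
\STATE Set $r_k=\sum_ev_k(e)r_k^e$, where $v_k$ is the probability vector
\[
v_k(e)\propto2^{-e}\exp\Big(-(k+1)^{-1/2}\sum_{j\prec k}\ell_j(r_j^e)\Big).
\]
\STATE Apply $u(t)=\big(a(\tfrac d{dt})r\big)(t+h)$, with $r$ from~\eqref{plan}.
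\end{algorithmic}
\end{algorithm}

The command is bounded and causal, because $r_k$ is first needed at time $k-h$. Only finitely many experts are active at any time, and the others share the accumulated loss zero. So the memory is finite at every time.

\subsection{Frequency regulation guarantee}
\begin{theorem}\label{th1}
Let Assumptions~\ref{as:load} and~\ref{as:pass} hold, and let every bus run Algorithm~\ref{alg1}. For every fixed load and initial state, almost surely,
\begin{equation}\label{main}
\limsup_{T\to\infty}\frac1T\int_0^T\sum_i\delta_iw_i^2\,dt\le\sum_iC_i\sqrt{\kappa(d_i)} .
\end{equation}
The constant $C_i$ depends only on $\bar P$, $\sigma$, $\sum_jt_{ij}$, and the parameters and initial state of bus $i$.
\end{theorem}

In particular, the error per bus does not grow with the size of the network when these local data are bounded.

\section{Controller synthesis for unknown actuators}
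Errors in $a_i$ or $h_i$ spoil the inversion in Algorithm~\ref{alg1}. A bus cannot test a candidate model by its frequency error, since other buses may be the cause of that error. It can instead test the quantity
\begin{equation}\label{supply}
S_i(t_0,t_1)=\int_{t_0}^{t_1}w_i\,(P_{\NN_i}+\delta_iw_i)\,dt .
\end{equation}
We will show that a good model keeps $S_i$ from growing quickly, whatever the other buses do. The flow terms telescope when the $S_i$ are added.

\subsection{Controller design}
Now let $\tau=\lceil\bar h\rceil+2$. Epoch $n\ge1$ is $[t_n,t_{n+1})$, with $t_1=0$ and $t_{n+1}=t_n+n$. An \emph{arm} is an expert together with a rational vector $\hat\alpha=(\hat a,\hat h)\in[0,\bar a]^3\times[0,\bar h]$. We number the arms $1,2,\dots$.

To play an arm in epoch $n$, the bus follows~\eqref{expert} in every block with $[bL,bL+L+1]\subset[t_n+\bar h,t_{n+1}]$. It sets all other $r_k$ to zero, and applies $u(t)=(\hat a(\frac d{dt})r)(t+\hat h)$. This command vanishes outside the epoch. Its bound is the same for all arms.

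\subsection{Estimator and arm selection}
Cut epoch $n$ into intervals of length $\Delta=1/\lceil\sqrt n\,\rceil$. Let $X_j$ and $X_j'$ be the increments of $z$ and $z'$ over the $j$th interval, divided by $\Delta$. The bus estimates $S_n=S(t_n,t_{n+1})$ by
\begin{equation}\label{est}
\hat S_n=\Delta\sum_{j=1}^{n/\Delta-1}X_j\,(X'_{j+1}+\delta X_{j+1}).
\end{equation}
The shift by one interval makes the two noise factors independent. Algorithm~\ref{alg2} selects the arms. All indices $e\ge\nu_n$ in it have the same accumulated loss, so the computation is again finite.

\begin{algorithm}[t]\caption{Local controller for Case 2}\label{alg2}
\begin{algorithmic}[1]
\FOR{$n=1,2,\dots$}
\STATE Put $\nu_n=\lceil n^{1/16}\rceil$. Index $e\ge1$ stands for arm $\min(e,\nu_n)$.
\STATE Form $p_n(e)\propto2^{-e}\exp(-n^{-3/2}\sum_{j<n}\lambda_j(e))$, and let $\tilde p_n$ be the induced law on arms.
\STATE Draw $A_n$ from $q_n=(1-\nu_n^{-1})\tilde p_n+\nu_n^{-2}$ on $\{1,\dots,\nu_n\}$, and play it in epoch $n$.
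\STATE Put $\lambda_n(e)=\hat S_n\mathbf 1\{\min(e,\nu_n)=A_n\}/q_n(A_n)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Frequency regulation guarantee}
\begin{theorem}\label{th2}
Let Assumptions~\ref{as:load} and~\ref{as:pass} hold, and let every bus have the information of Case 2 and run Algorithm~\ref{alg2}. For every fixed load and initial state, inequality~\eqref{main} holds with the integral replaced by its expectation. The constants $C_i$ now also depend on $\bar a$ and $\bar h$.
\end{theorem}

\section{Limits of frequency control}
The next theorem bounds the error of every controller from below, in terms of the same complexity.

\begin{theorem}\label{th3}
Let Assumptions~\ref{as:load} and~\ref{as:pass} hold, and let the load be stationary. There is $c_0>0$, depending only on the system parameters, $\bar P$ and $\sigma$, such that every admissible controller satisfies
\[
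\liminf_{T\to\infty}\E J_T\ge c_0\max_i\bar\kappa(d_i)^3 .
\]
\end{theorem}

Together, the three theorems give our main result.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:load} and~\ref{as:pass} hold. By a \emph{local controller} we mean Algorithm~\ref{alg1} in Case 1 or Algorithm~\ref{alg2} in Case 2.

(a) For a stationary load, the following are equivalent:
\begin{enumerate}
\item some admissible controller rejects the load;
\item $H_{\rm KS}(d_i)=0$ for every $i$;
\item the local controller rejects the load.
\end{enumerate}

(b) For every stationary load, the local controller has $J\le CJ_*^{1/6}$. The constant $C$ does not depend on the law of the load.

(c) Some admissible controller rejects every member of a load class $\cC$ if and only if $H_{\rm top}(\cC)=0$. In that case the local controller does so.
\end{corollary}

The threshold does not depend on the noise level, the delays or the topology. We do not claim that the exponent $1/6$ is optimal.

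\begin{remark}
Rejection also restores the power balance $P_i=d_i+P_{\NN_i}$ in mean square. Indeed, the imbalance is $m_i\dot w_i+D_iw_i$. Since $\ddot w_i$ is bounded, integration by parts gives $\int_0^T\dot w_i^2=O(1+\int_0^T|w_i|)$. The results say nothing about the values of the angles or about line loading.
\end{remark}

\begin{remark}\label{rem:point}
The time average cannot be replaced by a pointwise limit. Let $h_i>0$, and let $d_i$ consist of one smooth pulse, positive on $(0,1)$, repeated at the times $n^2$ with independent fair signs. The zero codeword shows that $\kappa(d_i)=0$. During the first $h_i$ time units of a pulse, the delayed command does not depend on its sign. Suppose all frequencies stayed below $\epsilon$ in this window for both signs. Subtracting the two copies of~\eqref{swing} and integrating would show that the integral of the pulse over the window is $O(\epsilon)$. So each pulse causes a deviation of fixed size with conditional probability at least $1/2$, under any admissible controller.
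\end{remark}

\section{Analysis}
In the first two proofs, $C$ denotes constants with the dependence allowed for $C_i$. The constants in $O(\cdot)$ may also depend on the whole network and on one fixed expert or arm.

Write $P_i=P_i^u-P_i^w$. Here $P_i^u$ is the response of~\eqref{act} to the command and the initial state, and $P_i^w$ is the response of $g_i/a_i$ to $w_i$ from rest.

\subsection{Proof of Theorem~\ref{th1}}
\textbf{Claim A:} Under bounded commands, $w_i$, $\dot w_i$, $\ddot w_i$ and $\dot P_{\NN_i}$ have deterministic bounds. Under either algorithm, $|w_i|\le C$. Moreover, uniformly in $t_0\le t_1$ and $T$,
\begin{align}
S_i(t_0,t_1)&\le\int_{t_0}^{t_1}w_i(P_i^u-d_i)\,dt+O(1),\label{local}\\
\int_0^T\sum_i\delta_iw_i^2\,dt&\le\sum_iS_i(0,T)+O(1).\label{global}
\end{align}
\begin{IEEEproof}
The function $g/a(s)$ is bounded and analytic for $\mathrm{Re}\,s\ge0$. By Assumption~\ref{as:pass} and the minimum principle, $ms+D+g/a(s)$ has real part at least $\delta$ there. So $(ms+D)a(s)+g$ is Hurwitz. The frequency and actuator states of a bus therefore form a stable linear system driven by $u$, $d$ and $P_\NN$. These inputs are bounded, since $|P_{\NN_i}|\le\sum_jt_{ij}$. The bounds on the derivatives then follow from~\eqref{swing} and~\eqref{act}.

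On $[t_0,t_1]$, the signal $P^w$ is the response to $w\mathbf 1_{[t_0,t_1]}$ plus an exponentially decaying term of bounded size. Parseval's identity and Assumption~\ref{as:pass} give
\[
\int_{t_0}^{t_1}w(Dw+P^w)\,dt\ge\delta\int_{t_0}^{t_1}w^2\,dt-O(1).
\]
Multiplying~\eqref{swing} by $w$ and integrating yields~\eqref{local}.

Finally, $\sum_iw_iP_{\NN_i}$ is the time derivative of the bounded function $\sum_{\{i,j\}}t_{ij}(1-\cos(\theta_i-\theta_j))$. This gives~\eqref{global}.
\end{IEEEproof}

Integration by parts gives $\ell_k(f)=-\int(\psi_kf)'(t)(z(t)-z(k))\,dt$. Hence, for all $f\in\cS[k,k+2]$,
\[
|\ell_k(f)|\le G_k:=C\Big(1+\max_{k\le t\le k+2}|B(t)-B(k)|\Big),
\]
where we take $C\ge1$. The $G_k$ are identically distributed with finite moments, and those of equal parity are independent. So $n^{-1}\sum_{k<n}G_k^2\to\E G_0^2$ almost surely.

\textbf{Claim B:} Let expert $e=(c,\eta)$ follow~\eqref{expert} in block $b$. Let $r_k\in\cS[k,k+2]$ be any pieces such that $r_k$ is known at time $k$. With all sums over the block,
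\begin{align}
\sum_k\int\psi_kw(r_k-d)\,dt\le{}&\frac C\eta\Gamma_c(d^{(b)})+C\eta\sum_kG_k^2\nonumber\\
&+\sum_k\ell_k(r_k-r_k^e)+\sum_kM_k.\label{block}
\end{align}
Here $M_k$ is known at time $k+2$, has zero mean given the history at time $k$, and satisfies $\E M_k^2\le C$.
\begin{IEEEproof}
Let $q$ attain the minimum in~\eqref{gibbs} for $d^{(b)}$, and put $\bar f=\sum_fq(f)f(\cdot-bL)$. This function is deterministic and is used only in the analysis. By~\eqref{loss},
\begin{align*}
\int\psi_kw(r_k-d)\,dt={}&\ell_k(r_k-r_k^e)+\ell_k(r_k^e-\bar f)\\
&+\int\psi_kw(\bar f-d)\,dt+M_k,
\end{align*}
where $M_k=-\sigma\int\psi_k(r_k-\bar f)\,dB$ has the stated properties.

Apply Lemma~\ref{lem:ew} to each residue class modulo $\tau$ in the block, and add. Since $\ell_k$ is linear,
\[
\sum_k\ell_k(r_k^e-\bar f)\le\frac\tau\eta\KL(q\|\pi)+\frac\eta2\sum_kG_k^2 .
\]
Next, use $|w|\le C$, $\sum_k\psi_k\le1$, the bound $|x|\le\eta+x^2/\eta$ and convexity:
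\[
\sum_k\int\psi_kw(\bar f-d)\,dt\le C\eta(L+1)+\frac C\eta\sum_fq(f)\|f-d^{(b)}\|^2 .
\]
We have $L+1\le2\sum_kG_k^2$. Adding the two bounds and using~\eqref{gibbs} proves~\eqref{block}.
\end{IEEEproof}

Under Algorithm~\ref{alg1}, $a(\frac d{dt})(P^u-r)=0$ for $t\ge h$. So $P^u-r$ decays exponentially. Fix an expert $e=(c,\eta)$, and let $n=\lfloor T/L\rfloor$. By~\eqref{local} and~\eqref{plan},
\begin{equation}\label{sumk}
S(0,T)\le\sum_{k<nL}\int\psi_kw(r_k-d)\,dt+O(1).
\end{equation}
Apply Lemma~\ref{lem:ew} to the weights $v_k$ in each residue class, with $q$ concentrated on $e$. Almost surely,
\[
\sum_{k<nL}\ell_k(r_k-r_k^e)\le\tau e\sqrt{nL}\,\log2+\sum_{k<nL}\frac{G_k^2}{2\sqrt{k+1}}=o(T).
\]
The even and the odd $M_k$ each form a martingale difference sequence with bounded variances. Hence $\sum_{k<nL}M_k=o(T)$ almost surely.

Now insert~\eqref{block} into~\eqref{sumk}. The finitely many blocks before $e$ becomes active contribute $o(T)$. We obtain, almost surely,
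\[
\limsup_{T\to\infty}\frac{S(0,T)}T\le\frac C\eta\limsup_{n\to\infty}\frac1{nL}\sum_{b<n}\Gamma_c(d^{(b)})+C\eta .
\]
There are countably many experts, so this holds for all of them at once. The infimum of the right side over $c$ and $\eta$ is $2C\sqrt{\kappa(d)}$. Summing over the buses and using~\eqref{global} proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th2}}
Fix a bus. Let $\cH_n$ be the history of the whole network up to $t_n$, before the draws for epoch $n$. The first claim controls the estimator.

\textbf{Claim C:} $\E[(\hat S_n-S_n)^2\mid\cH_n,A_n]=O(n^{3/2})$, uniformly over the arms.
\begin{IEEEproof}
Put $y=P_\NN+\delta w$. Both $w$ and $y$ are bounded and Lipschitz by Claim A. Let $\bar w_j,\bar y_j$ be their means over the $j$th interval, and let $s_j$ be its left endpoint. Then $X_j=\bar w_j+\xi_j$ and $X_j'+\delta X_j=\bar y_j+\zeta_j$. The noises $\xi_j,\zeta_j$ are centered, have variance $O(1/\Delta)$, and are independent of the history at $s_j$. The $j$th product in~\eqref{est} equals
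\[
\bar w_j\bar y_{j+1}+\xi_j\big(\bar y_{j+1}-y(s_j)\big)+\xi_jy(s_j)+X_j\zeta_{j+1}.
\]
Multiply by $\Delta$ and sum. The first terms give $S_n+O(n\Delta)$. The second terms give a variable of root mean square $O(n\Delta^{1/2})$. The third and the fourth each give a sum of at most $n/\Delta$ martingale differences of variance $O(1)$. Since $\Delta$ is of order $n^{-1/2}$, each error has mean square $O(n^{3/2})$.
\end{IEEEproof}

For an arm $e\le\nu_n$, put $\mu_n(e)=\E[\hat S_n\mid\cH_n,A_n=e]$. Since $|S_n|=O(n)$, Claim C gives $|\mu_n(e)|=O(n)$ and $\E\hat S_n^2=O(n^2)$, uniformly over the arms.

\textbf{Claim D:} Fix an arm $e=(c,\eta,\hat\alpha)$. Whenever $e\le\nu_n$,
\[
\mu_n(e)\le\frac C\eta\sum_b\Gamma_c(d^{(b)})+Cn\big(\eta+|\hat\alpha-\alpha|\big)+O(n^{3/4}),
\]
where $b$ ranges over the blocks that the arm uses in epoch $n$.
\begin{IEEEproof}
During the epoch, $P^u$ is the sum of two terms. One is due to the initial state and the earlier commands. It is bounded and decays exponentially from $t_n$. The other is the response $x$, from rest, to the current command. With $\tilde r(t)=r(t+\hat h-h)$,
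\[
a(\tfrac d{dt})(x-\tilde r)=(\hat a-a)(\tfrac d{dt})\tilde r ,
\]
and $x-\tilde r$ starts from rest at $t_n$. Since $a$ is Hurwitz and $r,\dot r,\ddot r$ are bounded, $|x-r|\le C|\hat\alpha-\alpha|$.

The windows $\psi_k$ of the blocks in use sum to one on the epoch, outside a set of length $O(1)$. So~\eqref{local} gives
\[
S_n\le\sum_k\int\psi_kw(r_k^e-d)\,dt+Cn|\hat\alpha-\alpha|+O(1).
\]
Apply Claim B with $r_k=r_k^e$, and take the conditional expectation. The $M_k$ vanish, and each $G_k^2$ contributes $\E G_0^2$. Claim C completes the proof.
\end{IEEEproof}

The losses in Algorithm~\ref{alg2} satisfy
\[
\E[\lambda_n(e)\mid\cH_n]=\mu_n(\min(e,\nu_n)),\qquad|\lambda_n(e)|\le\nu_n^2|\hat S_n| .
\]
Also, $\E[\hat S_n\mid\cH_n]=\sum_eq_n(e)\mu_n(e)$. This differs from $\sum_e\tilde p_n(e)\mu_n(e)$ by $O(n/\nu_n)$. Apply Lemma~\ref{lem:ew} with $q$ concentrated on a fixed index $e$, and take expectations:
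\begin{align*}
\sum_{n\le K}\E\hat S_n\le{}&\sum_{n\le K}\E\mu_n(\min(e,\nu_n))+eK^{3/2}\log2\\
&+\sum_{n\le K}O\big(n^{-3/2}\nu_n^4n^2+n/\nu_n\big).
\end{align*}
The terms after the first sum on the right are $o(K^2)$, whereas $t_{K+1}=K(K+1)/2$. We have $e\le\nu_n$ for all large $n$. Different epochs use different blocks, and an incomplete last epoch changes $S(0,T)$ by $O(\sqrt T)$. Claims C and D therefore give
\begin{align*}
\limsup_{T\to\infty}\frac{\E S(0,T)}T\le{}&\frac C\eta\limsup_{n\to\infty}\frac1{nL}\sum_{b<n}\Gamma_c(d^{(b)})\\
&+C\eta+C|\hat\alpha-\alpha| .
\end{align*}
Take the infimum over the arms, sum over the buses, and use~\eqref{global}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th3}}
We show that a good controller yields a good code. Here $C$ depends only on the system parameters, $\bar P$ and $\sigma$. Since $\bar\kappa\le\bar P^2$, we may assume that $\liminf\E J_T<1$. Fix $\epsilon$ with $\liminf\E J_T<\epsilon\le1$. Take an arbitrarily large $T$ with $\E\|w\|^2\le\epsilon T$ on $[0,T]$.

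Stack the measured signals in $Y$, so that the measurements are $dZ=Y\,dt+\sigma\,dB$. Let $\mathcal Z$ consist of $Z|_{[0,T]}$ and the seed.

\textbf{Claim E:} $I(d;\mathcal Z)\le C\epsilon^{1/3}T$.
\begin{IEEEproof}
We use the identity for the white Gaussian channel with feedback~\cite{KZZ}. Suppose that $d$ is independent of $B$, and that $Y(t)$ is a bounded measurable function of $d$ and the past of $Z$. Then
\[
I(d;Z|_{[0,T]})=\frac1{2\sigma^2}\int_0^T\E\big|Y(t)-\E[Y(t)\mid Z|_{[0,t]}]\big|^2dt .
\]
Its proof by Girsanov's theorem is the same for vector signals. We apply it conditionally on the seed. It follows that $I(d;\mathcal Z)\le\E\|Y-\hat Y\|^2/(2\sigma^2)$ for every estimate $\hat Y$ that is causal in $Z$ and may use the seed.

Estimate the frequencies by zero. Estimate the actuator states by their response to the commands and the initial state. The actuators are stable, so both errors have norm at most $C\|w\|$.

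Estimate the flows by the filter
\[
d\hat P_i=\gamma\,(dz_i'-\hat P_i\,dt),\qquad\hat P_i(0)=P_{\NN_i}(0).
\]
The error $\tilde P_i=\hat P_i-P_{\NN_i}$ starts at zero and obeys
\[
d\tilde P_i=-\gamma\tilde P_i\,dt-\dot P_{\NN_i}dt+\gamma\sigma\,dB_i' .
\]
Since $|\dot P_{\NN_i}|\le C|w|$, the choice $\gamma=\epsilon^{1/3}$ gives
\begin{equation}\label{flow}
\E\|\tilde P_i\|^2\le C(\epsilon/\gamma^2+\gamma)T\le C\epsilon^{1/3}T .
\end{equation}
Adding the three errors proves the claim.
\end{IEEEproof}

Put $L=\lfloor T\rfloor-2$.

\textbf{Claim F:} For each $i$ there is a signal $f$ on $[0,L+1]$, determined by $\mathcal Z$, with $\E\|d_i^{(0)}-f\|^2\le C\epsilon^{1/3}T$.
\begin{IEEEproof}
Rewrite~\eqref{swing} as
\[
d_i=(P_i^u-\hat P_i)+(\tilde P_i-P_i^w-D_iw_i)-m_i\dot w_i .
\]
Average this identity over $[t,t+s]$ with $s=\epsilon^{1/4}$. Let $f(t)$ be the average of the first bracket, which is determined by $\mathcal Z$.

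Averaging does not increase the $L^2$ norm. By~\eqref{flow}, the second bracket thus contributes at most $C\epsilon^{1/3}T$ to the mean squared error. The average of $\dot w_i$ has norm at most $2\|w_i\|/s$, and contributes at most $C\epsilon^{1/2}T$. The average of $d_i$ is within $\bar Ps$ of $d_i(t)$, which contributes at most $C\epsilon^{1/2}T$.
\end{IEEEproof}

Choose a finite $1$-net $\cF$ of $\cS[0,L+1]$ in $L^2$, and let $F$ be an element nearest to $f$. Then $\|d_i^{(0)}-F\|\le2\|d_i^{(0)}-f\|+1$. Let $\pi$ be the law of $F$, discard the elements of probability zero, and put $c=(L,\cF,\pi)$. In~\eqref{gibbs}, take for $q$ the conditional law of $F$ given $d$. By data processing and Claims E and F,
\[
\E\Gamma_c(d_i^{(0)})\le I(d;F)+\E\|d_i^{(0)}-F\|^2\le C\epsilon^{1/3}T+2 .
\]
Divide by $L$ and let $T\to\infty$. This gives $\bar\kappa(d_i)\le C\epsilon^{1/3}$. Letting $\epsilon$ decrease to $\liminf\E J_T$ proves the theorem. \hfill$\blacksquare$

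\subsection{Proof of Corollary~\ref{cor}}
By Claim A, $J_T$ has a deterministic bound under each admissible controller. For a stationary load, condition on $d$ and apply Theorem~\ref{th1} or~\ref{th2}. The reverse Fatou lemma and Jensen's inequality show that the local controller has
\[
J\le C\sum_i\E\sqrt{\kappa(d_i)}\le C\sum_i\sqrt{\bar\kappa(d_i)} .
\]
With Theorem~\ref{th3}, this proves (b). The local controller is admissible, because each piece of its command is fixed before that piece is applied. So Theorem~\ref{th3} and Lemma~\ref{lem:ent} also give (a).

For (c), suppose first that $H_{\rm top}(\cC)=0$. Take as codewords the $i$th components of $n(\epsilon,L+1)$ approximating members, with uniform $\pi$. Every block of every member has cost at most $\log n(\epsilon,L+1)+\epsilon^2(L+1)$. Letting $L\to\infty$ and then $\epsilon\to0$ gives $\kappa(d_i)=0$. Theorems~\ref{th1} and~\ref{th2} apply.

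Suppose next that $H_{\rm top}(\cC)>0$. The class is compact and metrizable, and the shift is continuous on it. By the variational principle~\cite[Thm.~8.6]{Walters}, $H_{\rm top}(\cC)$ is the supremum of the entropies of the invariant laws on $\cC$. So one such law has positive entropy. Joint entropy is at most the sum of the entropies of the components, so some $H_{\rm KS}(d_i)$ is positive. A controller that rejected every member of $\cC$ would reject this stationary load, by bounded convergence. This contradicts (a). \hfill$\blacksquare$

\section{Examples}\label{sec:ex}
We report no simulations. The following examples locate the boundary given by Corollary~\ref{cor}. All loads are scaled to satisfy Assumption~\ref{as:load}.

\textbf{Almost periodic loads and nonlinear exosystems.} The translates of a Bohr almost periodic load are totally bounded in the supremum norm. For each accuracy, a number of codewords independent of $L$ therefore suffices, and $\kappa=0$. This covers the loads of~\cite{TBD,KZL}, and also infinitely many unknown frequencies. The continuous outputs of a flow on a compact set with zero topological entropy form a class with $H_{\rm top}=0$. They too are rejected, without knowledge of the flow or its dimension.

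\textbf{Rejection without spectral lines.} Let
\[
d(t)=\epsilon\sum_{k\in\mathbb Z}\cos(x_2k^2+x_1k+x_0)\,\psi(t-k),
\]
where $x_0,x_1$ are independent and uniform on $[0,2\pi]$. The coefficients are centered and uncorrelated, so the load has a continuous spectrum. Every block has the same three-parameter form. It is thus approximated to any fixed accuracy by one of polynomially many codewords in $L$. Hence $\kappa=0$, and the load is rejected although it has no spectral line.

\textbf{A frequency bound is not enough.} Let $\phi$ be a band-limited Schwartz function with $\phi(0)=1$ that vanishes at all other integers. For an integer $M\ge1$, let $\cC$ consist of the loads
\[
d(t)=\epsilon\sum_{k\in\mathbb Z}\xi_k\,\phi(t/M-k),\qquad\xi_k=\pm1,
\]
and their integer shifts. For large $M$, their spectra lie below any given frequency. Since $d(kM)=\epsilon\xi_k$, we have $H_{\rm top}(\cC)\ge(\log2)/M$. So no admissible controller rejects this class. Yet periodic sign sequences give finite sums of sinusoids in the same band. Each of these is rejected, and they approximate every member of $\cC$ on every bounded interval.

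\section{Conclusion}
We have characterized the loads that can be rejected in mean square, from measurements in white noise, on lossless networks with passive primary control and an actuator at every bus. Among stationary loads and load classes with two bounded derivatives, they are those of zero entropy. One local controller rejects them all. Lossy lines, buses without actuators and the sharp exponent in Corollary~\ref{cor}(b) remain open here.

\appendix
Both lemmas below are standard in substance; see~\cite{CBL} and~\cite{Gray}. We prove them in the forms used above.

\begin{lemma}\label{lem:ew}
Let $\pi$ be a positive probability vector on a countable set. Let $|\ell_n(e)|\le G_n$ for all $e$, and let $\beta_1\ge\beta_2\ge\dots>0$. Put $p_n(e)\propto\pi(e)\exp(-\beta_n\sum_{j<n}\ell_j(e))$. Then every probability vector $q$ satisfies
\[
\sum_{n\le K}\langle p_n-q,\ell_n\rangle\le\frac{\KL(q\|\pi)}{\beta_K}+\frac12\sum_{n\le K}\beta_nG_n^2 .
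\]
\end{lemma}
\begin{IEEEproof}
Let $\Lambda_n=\sum_{j\le n}\ell_j$. By the Gibbs formula,
\[
\Phi_n(\beta):=-\tfrac1\beta\log\langle\pi,e^{-\beta\Lambda_n}\rangle=\min_q\big\{\langle q,\Lambda_n\rangle+\tfrac1\beta\KL(q\|\pi)\big\}.
\]
So $\Phi_n$ is nonincreasing in $\beta$, and $\Phi_0=0$. Hoeffding's lemma gives
\[
\langle p_n,\ell_n\rangle\le\Phi_n(\beta_n)-\Phi_{n-1}(\beta_n)+\beta_nG_n^2/2 .
\]
Use $\Phi_{n-1}(\beta_n)\ge\Phi_{n-1}(\beta_{n-1})$ and sum over $n$. Then bound $\Phi_K(\beta_K)$ by the given $q$.
\end{IEEEproof}

\begin{lemma}\label{lem:ent}
A stationary scalar load with values in $\cS[0,\infty)$ has $\bar\kappa(d)=0$ if and only if $H_{\rm KS}(d)=0$.
\end{lemma}
\begin{IEEEproof}
Suppose that $H_{\rm KS}(d)=0$. Partition $\cS[0,1]$ into finitely many cells of $L^2$ diameter at most $\epsilon$. For each value of $(X_0,\dots,X_L)$ with positive probability, choose one load segment that produces it. Make this segment a codeword, and give it that probability. Then
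\[
\E\Gamma_c(d^{(0)})\le H(X_0,\dots,X_L)+\epsilon^2(L+1).
\]
Divide by $L$, let $L\to\infty$, and then let $\epsilon\to0$.

Conversely, suppose that $\bar\kappa(d)=0$. Fix a partition with $M$ cells and a number $\gamma\in(0,1/4)$. Choose compact subsets of the cells with total probability at least $1-\gamma$. Their mutual distances exceed $2\rho$ for some $\rho>0$.

Let $0<\epsilon<\rho^2/4$, and take a code with $\E\Gamma_c(d^{(0)})\le\epsilon L$. Given $d$, draw a codeword $F$ from the minimizer $q$ in~\eqref{gibbs}. Then
\[
I(d;F)\le\E\,\KL(q\|\pi)\le\epsilon L,\qquad\E\|d^{(0)}-F\|^2\le\epsilon L .
\]
Estimate $X_k$ by the compact set nearest to the $k$th unit segment of $F$. By Markov's inequality, the error probability averaged over $k<L$ is at most $p=\gamma+\epsilon/\rho^2<1/2$. Let $H_2$ be the binary entropy. Fano's inequality and concavity give
\[
\tfrac1LH(X_0,\dots,X_{L-1})\le\epsilon+H_2(p)+p\log M .
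\]
By stationarity, the left side is at least the entropy rate of the partition. Let $\epsilon\to0$ and then $\gamma\to0$. The rate is zero for every partition.
\end{IEEEproof}

\end{document}
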